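# THE PRECISION COMPLEXITY OF DITHERED ADAM: LARGE STEPS, EXACT CONSTANTS, AND THE VALUE OF ADAPTIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quantities stored by Adam can be written at widths that vary during a run. For dithered Adam on the scalar quadratic, Anonymous (2026) proved that, under a small-step condition, reaching $\mathbb E x_T^2\le\varepsilon$ requires cumulative width $\Theta(T+L^2)$, where $L=\log(1/\varepsilon)$. We strengthen this theorem in three ways. First, the cost is $4T+\Theta(L^2)$, uniformly in the horizon. This holds in the original range, and it holds at every step size once the second-moment error scale exceeds an explicit threshold. Unit scales suffice for Adam's default hyperparameters, at which the minimizer is unstable in exact arithmetic. Second, up to critical damping, the optimal deterministic schedule has $L^2$ coefficient exactly $3/(8\log(1/\rho))$, where $\rho$ is the local convergence rate. This coefficient is optimal among all causal policies near critical damping, and also when the error scales are small. Third, as the learning rate tends to zero, the deterministic coefficient diverges while the causal coefficient stays bounded.

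## 1 INTRODUCTION

Storing Adam's states in short formats saves memory (Kingma & Ba, 2015; Dettmers et al., 2022). The accuracy that a write needs depends on when it occurs, so the sum of all widths is a natural cost for a run. Anonymous (2026) introduced this cost for Adam with uniform dither. They showed that a deterministic terminal ramp is optimal up to constant factors, even among policies that observe all past errors.

That theorem assumes $\eta/\sigma<2(1-\beta_1)/(1+\beta_1)$, where $\eta$ is the learning rate and $\sigma$ the denominator damping. At Adam's defaults the left side is $10^5$ and the right side is $2/19$. The theorem also leaves the coefficients of $T$ and $L^2$ undetermined, and the ratio between its two $L^2$ coefficients diverges as $\eta\to0$.

**Central question.** Does the precision law survive at large step sizes, and what are its constants when widths may respond to observed errors?

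We obtain three results.

1. **A sharper law at every step size.** The optimal cost is $4T+\Theta(L^2)$. The step-size restriction can be replaced by a lower bound on one error scale.
2. **Exact leading constants.** For overdamped and critically damped momentum, we determine the leading cost and shortest feasible horizon of deterministic schedules. We identify two regimes in which no causal policy does better.
3. **An unbounded adaptivity gap.** For small learning rates, feedback reduces the cost above $4T$ by a factor of order $\sigma/\eta$.

### 1.1 Related Work

**Precision schedules.** The closest work is Anonymous (2026). We use its model, contraction norm, ramp construction, sign-conditioning idea, and density lemma. Tang et al. (2026) give sufficient precision conditions for floating-point Adam. Van Dessel & Glineur (2023) optimize inexactness schedules against convergence bounds. Wang & Mahoney (2026) allocate bits for SGD using schedules chosen before training.

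**Stability of Adam.** The minimizer of $x^2/2$ loses linear stability at $\eta/\sigma=2(1+\beta_1)/(1-\beta_1)$, and Adam has a two-cycle beyond this value (Bock & Weiß, 2022; Fong & Yang, 2026). Li et al. (2026) show, without momentum, that the second-moment rounding rule can decide between cycling and convergence. Here the dither law is fixed, and only its width is controlled.

**Noise as a control.** It is classical that centered noise can reduce logarithmic and small moments of a state. See Hitczenko & Medvedev (2015) and Braverman & Rodkina (2020) for discrete-time versions. Our small-step policy follows the principle of a feedback ratchet (Cao et al., 2004). Our recurrence estimate is a drift argument in the style of Hajek (1982), and our lower bounds use quadratic forms attached to invariant cones, as in Wojtkowski (1985).

## 2 THE MODEL AND ITS PRECISION COMPLEXITY

### 2.1 Write errors and policies

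We use the model of Anonymous (2026) unchanged. The symbol $\log$ has base two, and $[u]_+=\max\{u,0\}$. Fix $\eta,\sigma>0$, $\beta_1,\beta_2\in(0,1)$, scales $r_g,r_m,r_v,r_x>0$, and $x_0\ne0$, with $m_0=v_0=0$. Abbreviate
$$\beta=\beta_1,\qquad \gamma=1-\beta_1,\qquad \gamma_2=1-\beta_2,\qquad a=\eta/\sigma,\qquad L=\log(1/\varepsilon).$$
Iteration $t$ performs four writes in the order $g,m,v,x$:
$$\begin{aligned}g_t&=x_{t-1}+\xi_t^g,& m_t&=\beta m_{t-1}+\gamma g_t+\xi_t^m,\\ v_t&=[\beta_2v_{t-1}+\gamma_2g_t^2+\xi_t^v]_+,& x_t&=x_{t-1}-s_t\widehat m_t+\xi_t^x.\end{aligned}\tag{1}$$
Here $\widehat m_t=m_t/(1-\beta^t)$, $\widehat v_t=v_t/(1-\beta_2^t)$, and $s_t=\eta/(\sigma+\sqrt{\widehat v_t})$.

Before write $i$, a *causal policy* selects an integer width $b_t^i\ge1$ from the entire history, possibly at random. The error is $\xi_t^i=\delta_t^iU_t^i$, with radius $\delta_t^i=r_i2^{-b_t^i}$ and a fresh uniform variable $U_t^i\in[-1,1]$. We write $\mathcal F_t$ for the history through iteration $t$.

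Put $z_t=(x_t,m_t)$, $\tilde s_t=s_t/(1-\beta^t)$, and $\zeta_t=\gamma\xi_t^g+\xi_t^m$. Then
$$z_t=A(\tilde s_t)\big(z_{t-1}+(0,\zeta_t/\beta)\big)+(\xi_t^x,0),\qquad A(s)=\begin{pmatrix}1-s\gamma&-s\beta\\ \gamma&\beta\end{pmatrix}.\tag{2}$$
Let $\rho$ be the spectral radius of $A(a)$, whose characteristic polynomial is $\lambda^2-(1+\beta-\gamma a)\lambda+\beta$.

Positive constants $c,C$ may change between lines and depend on the fixed parameters. They never depend on $\varepsilon$, $T$, or the policy. Auxiliary symbols introduced in a proof are local to it.

### 2.2 Main results

The risk of a policy is $\mathcal R_T=\mathbb Ex_T^2$, and its cost is $\mathcal B_T=\mathbb E\sum_{t\le T}\sum_i b_t^i$. Let $\mathcal C(\varepsilon,T)$ be the infimum of $\mathcal B_T$ over causal policies with $\mathcal R_T\le\varepsilon$. Let $\mathcal C_{\rm det}(\varepsilon,T)$ be the infimum over deterministic schedules. An empty infimum is $\infty$.

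The hypothesis of Anonymous (2026) is
$$a<\frac{2\gamma}{1+\beta}.\tag{A}$$
With $\nu=\min\{\gamma,1/10\}$ and $\alpha=\nu/(10\gamma)$, our alternative is
$$r_v\ge\Big(\frac{4\eta}{\alpha\nu}\Big)^2\beta_2^{-n_*},\qquad n_*=\frac{13}{\nu}\ln\Big(2+\frac a\alpha\Big).\tag{B}$$

**Theorem 1 (Precision complexity at every step size).** *Assume (A) or (B). There are $c,C>0$ such that, for all sufficiently small $\varepsilon$ and all $T\ge CL$,*
$$4T+cL^2\le\mathcal C(\varepsilon,T)\le4T+CL^2.$$
*The lower bound requires neither condition.*

Every choice of $\eta,\sigma,\beta_1,\beta_2$ satisfies (B) for large enough $r_v$. For $(\eta,\sigma,\beta_1,\beta_2)=(10^{-3},10^{-8},0.9,0.999)$, the threshold in (B) is below $0.97$.

Some hypothesis is necessary. Take $\sigma=x_0=1$ and $\eta=4$, and let $\beta_1,\beta_2$ and all scales tend to zero. While $|x_j|\in[0.9,1.1]$ for $j<t$, (1) gives $|x_t|=\phi(|x_{t-1}|)+o(1)$, uniformly in $t$ and the policy, where $\phi(u)=4u/(1+u)-u$. Since $\phi$ maps $[0.9,1.1]$ into $[0.99,1]$, sufficiently small parameters force $\mathcal R_T\ge0.81$ for every $T$.

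For the exact constants, define
$$a_0=\frac{1-\sqrt\beta}{1+\sqrt\beta},\qquad H(\lambda)=\frac{3}{8\log(1/\lambda)},\qquad T_\varepsilon=\frac{L}{2\log(1/\rho)}.$$
The value $a_0$ is critical damping. If $a\le a_0$, then (A) holds and $A(a)$ has real eigenvalues $0<\rho_-\le\sqrt\beta\le\rho<1$.

**Theorem 2 (Leading constants).** *Let $a\le a_0$ and fix $\upsilon\in(0,1)$.*

1. *Uniformly in $T$, $\mathcal C(\varepsilon,T)\ge4T+H(\sqrt\beta)L^2-O(L)$.*
2. *For small $\varepsilon$, $\mathcal C_{\rm det}(\varepsilon,T)=\infty$ when $T\le(1-\upsilon)T_\varepsilon$. Uniformly over $T\ge(1+\upsilon)T_\varepsilon$,*
$$\mathcal C_{\rm det}(\varepsilon,T)=4T+\big(H(\rho)+o(1)\big)L^2.$$
3. *Part 2 also holds for $\mathcal C$ in each of these cases:*
   - *$a_1\le a\le a_0$, for a threshold $a_1<a_0$ depending only on $\beta_1,\beta_2,\sigma$ and the scales;*
   - *all four scales lie below a positive threshold depending on the other parameters.*

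### 2.3 Comparison with deterministic schedules

As $a\to0$, $H(\rho)\sim3\ln2/(8a)$. Causal policies avoid this growth.

**Theorem 3 (A coefficient independent of the learning rate).** *There is a constant $C_*$, depending only on $\beta_2$ and $r_v/\sigma^2$, with the following property. For every $a\le a_0$, all sufficiently small $\varepsilon$, and all $T\ge C_*L/\gamma$,*
$$\mathcal C(\varepsilon,T)\le4T+C_*L^2/\gamma.$$

The smallness threshold for $\varepsilon$ may depend on all parameters. For $\beta\ge1/2$ we have $H(\sqrt\beta)\ge3/(8\gamma)$. The causal coefficient therefore has order $1/(1-\beta_1)$, uniformly in $\eta\le a_0\sigma$ and $\beta_1\ge1/2$. With the other parameters fixed, the deterministic coefficient is larger by a factor of order $\sigma/\eta$.

## 3 MATCHING PRECISION POLICIES

Each policy below uses width one outside the last $O(L)$ iterations. We first show that this coarse phase is harmless.

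Let $\|z\|^2=x^2+\beta(m-x)^2$. For each $s_1<2\gamma/(1+\beta)$ there is $c_0>0$ with
$$\|A(s)z\|^2\le(1-c_0s)\|z\|^2,\qquad0\le s\le s_1.\tag{3}$$
Appendix A proves (3) and the next two lemmas.

**Lemma 4 (Recurrence).** *For all parameter values, there are a bounded set $\mathcal K$ of states, $q<1$, and a continuous function $\mathcal V\ge e^{c\|z\|}(1+v)^c$ of the state with the following property. Under every causal policy, $\sup_t\mathbb E\mathcal V_t\le C$ and*
$$P(\text{the state avoids }\mathcal K\text{ at times }t,\dots,t+k\mid\mathcal F_t)\le q^k\mathcal V_t,\qquad t\ge1.$$

In particular, $\mathbb Ex_T^4\le C$. For small $\varepsilon$, Cauchy–Schwarz gives
$$P(E)\le\varepsilon^3\quad\Longrightarrow\quad\mathbb E[x_T^2\mathbf 1_E]\le\varepsilon/2.\tag{4}$$

**Lemma 5 (Confinement).** *Fix $s_1<2\gamma/(1+\beta)$ and a bounded set of states. There are $q<1$ and $\delta_0,V_0,C>0$ such that the following holds pathwise. Suppose the state at time $t_0$ is in that set. Suppose that on $(t_0,t]$ we have $\tilde s_j\le s_1$ and the $g,m,x$ radii are at most $\delta\le\delta_0$. Then*
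$$\|z_t\|\le q^{t-t_0}\|z_{t_0}\|+C\delta,\qquad v_t\le V_0.$$
*If the $v$ radii are also at most $\delta$, then $v_t\le C(q^{t-t_0}+\delta)$. The constants are uniform over bounded error scales.*

**Lemma 6 (Preparation).** *Assume (A) and fix $r>0$. For every $T_0$ above a fixed constant, a deterministic schedule of cost $4T_0+O(L)$ achieves $\|z_{T_0}\|+v_{T_0}\le r$ with probability at least $1-\varepsilon^3$.*

*Proof.* After a fixed time $t_0$, all $\tilde s_t$ are at most some $s_1<2\gamma/(1+\beta)$. Enlarge $\mathcal K$ to contain every state possible at $t_0$. By Lemma 5, there are $b_0,n_0$ such that constant width $b_0$ gives the required bound at all times at least $n_0$ iterations after a visit to $\mathcal K$.

Put $k=\lceil CL\rceil$. If $t_0+n_0\le T_0\le t_0+n_0+k$, use width $b_0$ throughout. For larger $T_0$, use width one until $T_0-n_0-k$ and width $b_0$ afterward. For $C$ large, Lemma 4 gives a visit to $\mathcal K$ in the first $k$ of the remaining iterations with probability at least $1-\varepsilon^3$. □

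### 3.1 A ramp at the spectral rate

**Proposition 7.** *Assume (A) and let $\rho<\lambda<1$. For $T\ge L/(2\log(1/\lambda))+C$,*
$$\mathcal C_{\rm det}(\varepsilon,T)\le4T+H(\lambda)L^2+O(L).$$

*Proof.* Choose $q\in(\rho,\lambda)$ and a norm $|\cdot|_*$ with $|A(s)|_*\le q$ for $s$ near $a$. For some $r>0$, this bound applies to $\tilde s_t$ whenever $t$ is large and $v_t\le r$. In that case,
$$|z_t|_*\le q|z_{t-1}|_*+C\max\{\delta_t^g,\delta_t^m,\delta_t^x\}.$$
Choose $r'$ so that $|z|_*\le r'$ implies $x^2\le r/4$. By (1), the set $\mathcal N=\{|z|_*\le r',\ v\le r\}$ is invariant at large times if all widths are at least a suitable constant $b_0$.

Use Lemma 6 to reach $\mathcal N$ at time $T-n$. At time $T-n+j$, give $v$ width $b_0$ and the other writes width $b_0+\lceil j\log(1/\lambda)\rceil$. If preparation succeeds, then
$$|x_T|\le Cq^n+C\sum_{j=1}^nq^{n-j}\lambda^j\le C\lambda^n.$$
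Hence some $n=L/(2\log(1/\lambda))+O(1)$ gives $x_T^2\le\varepsilon/2$ on that event, and (4) handles its complement. The total cost is $4T+\frac32n^2\log(1/\lambda)+O(L)$. □

### 3.2 Stabilization at arbitrary step sizes

A coarse second-moment write can make $v_t$ large, which keeps the effective step small for many iterations. During those iterations, parameter dither of radius about $|x_{t-1}|$ decreases the logarithm of the state on average.

**Proposition 8.** *Under (B), $\mathcal C(\varepsilon,T)\le4T+CL^2$ for small $\varepsilon$ and $T\ge CL$.*

*Proof.* Define
$$N=|x|+\alpha|m|,\qquad s_1=\alpha\nu/2,\qquad v_*=(\eta/s_1)^2,\qquad K=2+a/\alpha.$$
Let $k(v)$ be $\ln(v/v_*)/\ln(1/\beta_2)$ truncated to $[1,n_*]$, with $k(0)=1$. Condition (B) says that $k(r_v/4)=n_*$. A write is *fine* if it has width $b_*$, to be chosen of order $L$. Throughout, $t$ and $b_*$ exceed sufficiently large constants.

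**Step 1: A local policy.** Suppose the current state $(x,m,v)$ has $N<r_x$. We use one of two actions, with all unspecified writes fine.

- *Search*, if $k(v)>1$: choose the $x$ radius in $(|x|/2,|x|]$. If $x=0$ or this requires width above $b_*$, use $b_*$.
- *Recharge*, if $k(v)=1$: give $v$ width one.

In either case,
$$N_t\le|x+\xi_t^x|+(\alpha+\tilde s_t)(\beta|m|+\gamma|x|)+C2^{-b_*}.\tag{5}$$
When $\tilde s_t\le s_1$, the middle term is at most $(1-\nu/2)\alpha|m|+0.105\nu|x|$.

In a search, $\beta_2v>v_*$ and $v_t\ge\beta_2v-r_v2^{-b_*}$. Thus $k(v_t)\ge k(v)-1.04$. Since $\eta/(\sigma+\sqrt{v_*})<s_1$, we also have $\tilde s_t\le s_1$. Put $u=|x|/N$, taking $u=0$ if $N=0$. Then (5) gives
$$N_t\le(f+u\lambda U)N+C2^{-b_*},\qquad f=1-0.5\nu+0.605\nu u,$$
where $\lambda\in(1/2,1]$ and $U$ is uniform on $[-1,1]$. If the width was capped, then $|x|\le C2^{-b_*}$, so the inequality holds with $\lambda=1$.

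We have $u\le f\le1.0105$. Also, for $0\le d\le1$,
$$\mathbb E\ln(1+dU)=\tfrac12\mathbb E\ln(1-d^2U^2)\le-d^2/6.$$
Consequently,
$$\mathbb E\ln(f+u\lambda U)\le-0.5\nu+0.605\nu u-\frac{u^2}{25}\le-0.5\nu+2.3\nu^2\le-0.27\nu.$$

In a recharge, $\xi_t^v\ge r_v/4$ with probability $1/4$. On this event, $k(v_t)=n_*$ and $N_t\le(1+0.105\nu)N+C2^{-b_*}$. On its complement, $k(v_t)\ge1$, and (5) gives $N_t\le KN+C2^{-b_*}$.

For $0<p\le1$, set $\Phi=(Ne^{-\nu k(v)/4})^p$. Subadditivity of the $p$th power gives $\Phi_t\le e^{pY}\Phi_{t-1}+C2^{-pb_*}$, where $Y$ is as follows.

- In a search, $Y=\ln(f+u\lambda U)+0.26\nu$. Its mean is at most $-0.01\nu$.
- In a recharge, $Y$ equals $0.105\nu-\nu(n_*-1)/4$ with probability $1/4$, and $\ln K$ otherwise. Its mean is $(0.355\nu-0.25\ln K)/4<0$.

These variables are uniformly bounded above and have uniformly bounded second moments. Hence $\mathbb Ee^{pY}\le1+p\mathbb EY+Cp^2$. Fixing $p$ small, we obtain
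$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le(1-c)\Phi_{t-1}+C2^{-pb_*}.\tag{6}$$

**Step 2: A return policy.** Put $r=2^{-1/p}e^{-\nu n_*/4}r_x$. Then $\Phi\le r^p$ when $N\le r$, while $\Phi\ge2r^p$ when $N\ge r_x$.

Apply Lemma 5 to $\mathcal K$ and $s_1\le\gamma/20$. It gives $b_0,n_0,V_0$ with the following property. Give $v$ width one and the other writes width $b_0$. From $\mathcal K$, any $n_0$ consecutive errors $\xi^v\ge r_v/4$ then lead to
$$\mathcal E=\{N\le r,\ v\le V_0\}.$$
The return policy uses these widths until the first time $\tau$ in $\mathcal E$.

Call waiting for $\mathcal K$ and then running $n_0$ iterations an *attempt*. Each attempt succeeds with conditional probability at least $4^{-n_0}$ and ends in a fixed bounded set. By Lemma 4, every attempt after the first has a duration $D$ with a uniform conditional exponential tail. For small $\lambda_0>0$, therefore,
$$\mathbb E[e^{\lambda_0D}\mathbf 1_{\rm failure}\mid\text{past}]\le1-4^{-n_0}/2.$$
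Summing over attempts shows that a return begun at time $t$ satisfies
$$\mathbb E[e^{\lambda_0(\tau-t)}\mid\mathcal F_t]\le C\mathcal V_t.\tag{7}$$

**Step 3: Alternation.** Use width one until $T-n$, and then begin a return. On reaching $\mathcal E$, use the local policy until $N\ge r_x$. Then return again, and continue alternating. For the analysis, extend this policy beyond $T$.

The local policy starts with $v\le V_0$ and acts only while $N<r_x$. Its exit states therefore lie in a fixed bounded set. By (7) and Jensen's inequality, some $\lambda_1\in(0,\lambda_0]$ gives $\mathbb E[e^{\lambda_1(\tau-t)}\mid\mathcal F_t]\le2$ at every such exit.

Let $M_t=\Phi_t$ in local mode. In return mode, let $M_t=r^p\,\mathbb E[e^{\lambda_1(\tau-t)}\mid\mathcal F_t]$, where $\tau$ ends the current return. By the choice of $r$, neither change of mode increases $M_t$. Inequality (6) and the tower property now give
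$$\mathbb EM_t\le(1-c)\mathbb EM_{t-1}+C2^{-pb_*}.$$
Moreover, $\mathbb EM_{T-n}\le C$ by (7) and Lemma 4, and $M_T\ge c\min\{1,|x_T|^p\}$. Thus
$$P(x_T^2>\varepsilon/2)\le C\varepsilon^{-p/2}\big((1-c)^n+2^{-pb_*}\big).$$
Choose $n,b_*=\Theta(L)$ to make this at most $\varepsilon^3$. Then (4) gives $\mathcal R_T\le\varepsilon$, and the cost is at most $4T+4nb_*$. □

### 3.3 Turning momentum errors into progress

The next policy introduces a momentum error and observes its sign. If the error pushes $x$ away from zero, coarse second-moment writes reduce its effect.

*Proof of Theorem 3.* Let $\xi$ be uniform on $[-r_v/2,r_v/2]$, and set
$$p=\mathbb E\frac{\sqrt{[\xi]_+}}{\sigma+\sqrt{[\xi]_+}}\in(0,\tfrac12),\qquad\tau=\frac p{160},\qquad\iota=\frac{\tau p}{200}.$$
Put $n_1=\lceil\ln(1/\iota)/\gamma\rceil$. Let $n_2\ge1$ be minimal with $\beta_2^{n_2}r_v/\gamma_2\le\iota^2\sigma^2$, and let $n=n_1+n_2$. Both $1/p$ and $\gamma n$ are bounded in terms of $\beta_2$ and $r_v/\sigma^2$ alone.

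Since $\gamma a=(1-\rho)(1-\rho_-)$ and $\rho_-\ge\beta$, we have $\rho\le1-a<2^{-a}$. If $an>1/100$, Proposition 7 with $\lambda=2^{-a}$ proves the theorem. Assume now that $an\le1/100$.

**Step 1: Blocks.** Use Lemma 6 to reach a small neighborhood of zero at time $T_0=T-nJ$, with $J$ chosen below. If preparation fails, use width one afterward and apply (4). Otherwise, run $J$ blocks of length $n$. We take $T_0$ large enough that $\tilde s_t\le(1+\iota)s_t$ for $t>T_0$.

Split $m_t=u_t+w_t$, where
$$u_t=\beta u_{t-1}+\gamma x_{t-1},\qquad w_t=\beta w_{t-1}+\zeta_t,\qquad w_{T_0}=0.$$
The policy stores a number $N>0$. For a small constant $\bar N$, define $h=(1/N+1/\bar N)^{-1}$ and $d=\gamma h/a$. At block boundaries we will maintain
$$|x|\le N,\qquad|u-x|\le N/4,\qquad|w|\le\iota d.\tag{8}$$
A fixed initial value of $N$ satisfies (8).

Let $\varsigma$ be the sign of $x$ at the start of a block, with $\varsigma=1$ at zero. Give the first $m$ write a radius in $(\tau d/2,\tau d]$, and put $X=\varsigma\xi^m/d$. If $X<0$, give the first $n_1$ writes of $v$ width one. Give all other $v$ writes a large constant width $b_0$.

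For the remaining $g,m,x$ writes, use the least widths with radii at most a small constant times $h$. Choose this constant so that their total contribution within the block is at most $\iota d/4$ to $w$, and at most $\iota h$ to every partial sum of $-\tilde s_tw_t+\xi_t^x$.

Since $h\le\bar N$, a small $\bar N$ makes the first radius available and all $g,m,x$ radii uniformly small. Lemma 5 then keeps $g_t$ as small as we wish. In a block with $X\ge0$, earlier coarse writes contribute at most $\beta_2^{n_2}r_v/(2\gamma_2)$ to $v_t$. We can therefore arrange that $\widehat v_t\le\iota^2\sigma^2$ throughout every such block.

**Step 2: The mean displacement.** Index the block by $j=0,\dots,n-1$, and define
$$S=\frac\gamma a\sum_j\beta^j\tilde s_j,\qquad Z=3\iota-XS,\qquad N'=N+hZ.$$
Condition on the history before the block. Always $0\le S\le1+\iota$, so $|Z|\le2\tau$. If $X\ge0$, then $S\ge(1-\iota)/(1+\iota)\ge1-2\iota$. If $X<0$, the bound $\widehat v_j\ge[\xi_j^v]_+$ gives
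$$\mathbb E[S\mid X]\le(1+\iota)\big(1-p(1-\iota)\big)\le1-p+2\iota.$$
Since $\mathbb E[X]_+=\mathbb E[-X]_+\ge\tau/8$,
$$\mathbb EZ\le3\iota-\frac\tau8(p-4\iota)\le-\frac{\tau p}{10},\qquad\mathbb Ee^{2Z}\le1-\frac{\tau p}5+16\tau^2=1-\frac{\tau p}{10}.\tag{9}$$

**Step 3: The invariant.** Each increment of $x$ is $-\tilde s_tu_t+(-\tilde s_tw_t+\xi_t^x)$. The initial $w$ contributes at most $2\iota h$ to sums of the bracketed terms. Their partial sums thus have absolute value at most $2\tau h$, and their full sum times $\varsigma$ is at most $hZ$.

Let $x$ denote the value at the start of the block. While earlier iterates stay within $N/16$ of $x$, averaging gives $|u_t-x|\le N/4$. Hence
$$|x_t-x|\le2an\cdot\tfrac54N+2\tau N<N/16,$$
and this bound persists through the block.

Note that $N'\ge0.99N$. If $|x|\le N/2$, the final iterate has size at most $9N/16\le N'$. Otherwise all $u_t$ and $x_t$ have sign $\varsigma$, so the final size is at most $|x|+hZ\le N'$. At the end of the block we also have
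$$|u_t-x_t|\le N/8+\iota N/4\le N'/4,\qquad|w_t|\le\beta^{n-1}(\iota+\tau)d+\iota d/4\le\iota d/2.$$
The new value of $d$ is at least $d/2$, so (8) holds with $N'$.

**Step 4: Risk and cost.** The function $\Psi(N)=\ln N+N/\bar N$ is concave with derivative $1/h$. Thus $\Psi(N')\le\Psi(N)+Z$. Since $x^2\le e^{2\Psi(N)}$ at block boundaries, (9) bounds the risk on successful preparation by $C(1-\tau p/10)^J$. For $J=\lceil10L/(\tau p)\rceil$, this is at most $Ce^{-L}\le\varepsilon/2$.

In block $j$, $h\ge c2^{-j}$, so the $g,m,x$ widths are at most $j+C$. The cost is at most $4T+\frac32nJ^2+O(L)$, and the required horizon is $nJ+O(1)$. Both have the claimed form. □

## 4 THE COST OF AN ACCURATE TERMINAL ITERATE

### 4.1 A lower bound uniform in the horizon

The lower bound of Anonymous (2026) contains a loss in $\log T$, which removes its $L^2$ term at very long horizons. Lemma 4 eliminates that loss. We retain the following density estimate.

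**Lemma 9 (Anonymous, 2026, Lemma 7).** *Fix any parameters, a causal policy, $1\le t\le T$, and an integer $K\ge3$. Let $P^+$ be the law conditioned on $\xi_j^v>0$ for all $t\le j\le T$. Under $P^+$, the law of $(x_T,m_T,v_T)$ restricted to $\{b_t^x+b_t^m+b_t^v\le K\}$ has a density whose $L^2(\mathbb R^3)$ norm is at most $G^{T-t}2^{K/2}/\sqrt{4r_xr_mr_v}$. Here $G$ depends only on $\beta_1,\beta_2$.*

*Proof of Theorem 1.* Propositions 7 and 8 give the upper bound.

For the lower bound, take a policy with finite cost and $\mathcal R_T\le\varepsilon$. Put $t=T-k$, $S=\mathbb E(b_t^x+b_t^m+b_t^v)$, and $K=\lceil8S\rceil$. Only the first conditioned sign can affect these widths, so their $P^+$-mean is at most $2S$. Their sum exceeds $K$ with $P^+$-probability at most $1/4$.

Conditioning does not affect the state at $t-1$. By Lemma 4, that state lies in a fixed bounded set with probability at least $7/8$. On this event, (1) gives $|m_T|+v_T\le C^{k+1}$. Lemma 9 and Cauchy–Schwarz imply
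$$P^+(|x_T|\le r)\le\tfrac38+C^{k+1}2^{K/2}\sqrt r.$$
Choose $r$ to make the last term $1/8$. The conditioning event has probability $2^{-k-1}$, so
$$\varepsilon\ge2^{-k-2}r^2\ge C^{-k-1}4^{-K}.$$
It follows that $S\ge L/16-C(k+1)$. Each of the last $\lfloor cL\rfloor$ iterations therefore costs at least $4+L/32$ in expectation, and every other iteration costs at least four. □

### 4.2 Potentials that give the exact rate

Assume $a\le a_0$ from now on. Write $y_t=\widehat m_t$, with $y_0=0$, and put
$$\vartheta_t=\frac{1-\beta^{t-1}}{1-\beta^t},\qquad\omega_t=\frac{\zeta_t}{1-\beta^t},\qquad\tilde y_t=x_{t-1}+\vartheta_t(y_{t-1}-x_{t-1})+\omega_t/\beta.$$
Then
$$(x_t,y_t)=A(s_t)(x_{t-1},\tilde y_t)+(\xi_t^x,0).\tag{10}$$
For $t\ge2$, $\vartheta_t\in[1/2,1]$. Any product of consecutive such factors telescopes and is at least $\gamma$.

Set $\mu=\sqrt\beta$, $\kappa_0=\mu/(1+\mu)$, and $\kappa=(\rho_--\beta)/\gamma$. Thus $0<\kappa\le\kappa_0<1$, with $\kappa=\kappa_0$ only at $a=a_0$. Let $\psi(x,y)$ be the distance from $x$ to the interval with endpoints $0$ and $\kappa y$. Define
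$$Q(x,y)=x^2-\kappa_0xy,\qquad W(x,y)=\psi(x,y)^2+2\kappa[-xy]_+.$$
A subscript $t$ denotes evaluation at $(x_t,y_t)$. Finally, let $D_1=1$ and $D_t=\mathbb E\sum_{i\in\{g,m,x\}}4^{-b_t^i}$ for $t\ge2$.

The next four lemmas are proved in Appendix B. Those concerning the run hold for every causal policy.

**Lemma 10 (Tracking).** *There is $B$, independent of $\eta$ and $x_0$, such that $|y_t-x_{t-1}|\le B$ and $\sqrt{\widehat v_t}\le|x_{t-1}|+B$ for all $t\ge1$.*

**Lemma 11 (Persistence of errors).** *For $1\le j\le t$, $\mathbb EQ_t\ge c\beta^{t-j}D_j$.*

**Lemma 12 (Cone inequalities).**

1. *$W$ is convex in each variable separately. If $a<a_0$, then $W\ge c[Q]_+$.*
2. *For $0\le\vartheta\le1$ and $F\in\{\psi,\sqrt W\}$, $F(x,x+\vartheta(y-x))\ge\vartheta F(x,y)$.*
3. *Let $(x',y')=A(s)(x,y)$ with $0\le s\le a$. Then $\psi(x',y')\ge\rho\psi(x,y)$. Also, $W(x',y')\ge\rho^2W(x,y)$ whenever $xy'\ge0$ or $s\ge s_*:=a(\rho-\rho_-)/(1-\rho_-)$.*

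**Lemma 13 (Observation).** *For $t\ge1$, $\mathbb Ex_{t+1}^2\ge c\,\mathbb E[Q_t]_+$ and $\mathbb Ex_{t+1}^2\ge\mathbb E\psi_{t+1}^2\ge c\,\mathbb EW_t$.*

**Proposition 14.** *The inequality*
$$\mathcal R_T\ge c\lambda^{2(T-t)}D_t,\qquad1\le t<T,\tag{11}$$
*holds in each of the following settings:*

1. *all causal policies, with $\lambda=\sqrt\beta$;*
2. *all causal policies in either case of Theorem 2(3), with $\lambda=\rho$;*
3. *all deterministic schedules, with any fixed $\lambda\in(0,\rho)$.*

*Proof.* Part 1 follows from Lemmas 11 and 13. It implies the other parts when $a=a_0$, so assume $a<a_0$.

*Part 2.* The condition $s_t\ge s_*$ is equivalent to
$$(\rho-\rho_-)\sqrt{\widehat v_t}\le\sigma(1-\rho).\tag{12}$$
If $x_{t-1}y_t<0$, Lemma 10 gives $|x_{t-1}|\le B$ and $\sqrt{\widehat v_t}\le2B$. As $a\uparrow a_0$, we have $\rho-\rho_-\to0$ and $1-\rho\to1-\mu>0$. So (12) holds on this event for all $a$ in an interval $[a_1,a_0]$ with $a_1<a_0$.

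If instead the scales are sufficiently small, apply Lemma 5 from a fixed time after which $\tilde s_t\le s_1<2\gamma/(1+\beta)$. Every radius is at most $\max_i r_i$, so (12) holds surely after some fixed time $t_1$.

In either case, apply Lemma 12 to (10). Use convexity in $x$ for the last write, then part 3, then convexity in $y$ for $\omega_t$, and finally part 2. For $t$ beyond a fixed $t_1$, this gives
$$\mathbb EW_t\ge\rho^2\,\mathbb EW(x_{t-1},\tilde y_t)\ge\rho^2\vartheta_t^2\,\mathbb EW_{t-1}.$$
Lemmas 11 and 12 give $\mathbb EW_t\ge cD_t$ and $\mathbb EW_{t_1}\ge c$. Iterating from $\max\{t,t_1\}$ and using Lemma 13 proves (11). Horizons $T\le t_1$ are covered by part 1.

*Part 3.* Put $d_t=\sqrt{D_t}$, and choose $j<T$ to maximize $d_j\lambda^{-j}$. It suffices to prove (11) at $t=j$. Part 1 covers $j=T-1$.

For $j<T-1$, Lemmas 11–13 give $\mathbb E\psi_{j+1}^2\ge2c_1^2d_j^2$ for some $c_1>0$. Hence
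$$\mathbb E\big[\psi_{j+1}^2\mathbf 1_{\{\psi_{j+1}\ge c_1d_j\}}\big]\ge c_1^2d_j^2.\tag{13}$$
Let $\bar U_t=\max_{i\in\{g,m,x\}}|U_t^i|$. The function $\psi$ is Lipschitz and the widths are deterministic, so Lemma 12 gives $\psi_t\ge\rho\vartheta_t\psi_{t-1}-Cd_t\bar U_t$. Since $d_t\le\lambda^{t-j}d_j$,
$$\psi_{T-1}\ge\rho^{T-j-2}\Big(\gamma\psi_{j+1}-Cd_j\sum_{t=j+2}^{T-1}(\lambda/\rho)^{t-j}\bar U_t\Big).$$
The sum is independent of $\mathcal F_{j+1}$. It is below $\gamma c_1/(2C)$ with probability bounded away from zero: require a fixed number of initial $\bar U_t$ to be small, and bound the geometric tail deterministically. With (13), this yields $\mathbb E\psi_{T-1}^2\ge c\rho^{2(T-j)}d_j^2$. Lemma 13 and $W\ge\psi^2$ finish the proof. □

*Proof of Theorem 2.* The horizon $T=1$ is infeasible for small $\varepsilon$, because suitable signs of $\xi_1^g,\xi_1^m,\xi_1^x$ give $|x_1|\ge(1-a)|x_0|$ with probability $1/8$.

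Suppose $T\ge2$, (11) holds, and $\mathcal R_T\le\varepsilon$. Taking $t=1$ gives
$$T\ge\frac L{2\log(1/\lambda)}-C.$$
For $i\in\{g,m,x\}$ and $1\le k<T$, Jensen's inequality gives $\mathbb Eb_{T-k}^i\ge L/2-k\log(1/\lambda)-C$. All widths are at least one, so
$$\mathcal B_T\ge4T+3\sum_{k=1}^{T-1}\Big[\frac L2-k\log\frac1\lambda-C\Big]_+\ge4T+H(\lambda)L^2-O(L).$$
Proposition 14 now gives every lower bound and infeasibility claim, letting $\lambda\uparrow\rho$ for deterministic schedules. Proposition 7 with $\lambda\downarrow\rho$ gives the matching upper bounds. □

## 5 CONCLUSION

The cost $4T+\Theta(\log^2(1/\varepsilon))$ does not require a stable step size, provided the second moment can receive sufficiently large dither. Near critical damping, a deterministic ramp has the optimal leading constant. At small learning rates, feedback improves that constant without bound.

The exact causal coefficient remains open outside Theorem 2(3). Our feedback policies use the known location of the minimizer, as the model permits, and are not proposed as training methods. The cost counts selected widths and does not charge for quantization ranges.

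## REFERENCES

Anonymous. The precision complexity of dithered Adam. Under review at ICLR 2027, 2026.

S. Bock and M. G. Weiß. Non-convergence and limit cycles in the Adam optimizer. arXiv:2210.02070, 2022.

E. Braverman and A. Rodkina. Global stabilization and destabilization by the state dependent noise with particular distributions. arXiv:2002.12472, 2020.

F. J. Cao, L. Dinis, and J. M. R. Parrondo. Feedback control in a collective flashing ratchet. *Physical Review Letters*, 93:040603, 2004.

T. Dettmers, M. Lewis, S. Shleifer, and L. Zettlemoyer. 8-bit optimizers via block-wise quantization. *ICLR*, 2022.

Y. Fong and H. Yang. Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

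P. Hitczenko and G. S. Medvedev. Stability of equilibria of randomly perturbed maps. arXiv:1503.05979, 2015.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

H. Li, S. Tang, D. T. Braithwaite, et al. Rounding in preconditioner space: Redesigning 4-bit AdamW optimizer-state quantization. arXiv:2610.12444, 2026.

X. Tang, J. Li, and D. Zou. A convergence analysis of adaptive optimizers under floating-point quantization. *ICLR*, 2026.

G. Van Dessel and F. Glineur. Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787, 2023.

Z. Wang and M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.

M. Wojtkowski. Invariant families of cones and Lyapunov exponents. *Ergodic Theory and Dynamical Systems*, 5:145–161, 1985.

## A RECURRENCE AND CONFINEMENT

### A.1 Proof of (3)

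In the orthonormal coordinates $(x,\sqrt\beta(m-x))$, the matrix of $A(s)$ is
$$\begin{pmatrix}1-s&-s\sqrt\beta\\ s\sqrt\beta&\beta(1+s)\end{pmatrix}.$$
Its squared singular values $\lambda_1\ge\lambda_2$ satisfy
$$\lambda_1\lambda_2=\beta^2,\qquad(1-\lambda_1)(1-\lambda_2)=s(1+\beta)\big(2\gamma-(1+\beta)s\big).$$
Since $0<\lambda_2\le\beta<1$, we obtain $1-\lambda_1\ge c_0s$ for $s\le s_1$. □

### A.2 Proof of Lemma 4

**Step 1: A large state forces a small step.** The errors are bounded, so (1) gives
$$v_t\ge c(v_{t-1}+x_{t-1}^2)-C.\tag{14}$$
For $t\ge2$, solve the preceding parameter update for $\widehat m_{t-1}$ and use (14) at time $t-1$:
$$|m_{t-1}|\le C(1+\sqrt{v_{t-1}})(1+|x_{t-1}|+|x_{t-2}|)\le C(1+v_{t-1}+x_{t-1}^2).$$
By (14), $v_t$ is therefore large whenever the state at $t-1$ is large. Outside a fixed bounded set, $\tilde s_t\le\gamma/2$ and (3) applies.

**Step 2: Drift.** For $R\ge1$, let $F(z)=\sqrt{R^2+\|z\|^2}$. Concavity of the square root gives
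$$F(z+w)\le F(z)+\frac{\langle z,w\rangle}{F(z)}+\frac{\|w\|^2}{2R}.$$
Write $z=z_{t-1}$ and $z^\circ=z+(0,\zeta_t/\beta)$. Apply this inequality to both error vectors in (2), and apply (3) between them. This gives
$$F(z_t)\le F(z)+Y_t+\frac{C_1}R-c\,\tilde s_t\frac{\|z^\circ\|^2}{F(z^\circ)}.\tag{15}$$
Here $|Y_t|\le C$, and the constants do not depend on $R$. The coefficient of each error in $Y_t$ is known before that error is drawn, so $\mathbb E[Y_t\mid\mathcal F_{t-1}]=0$.

Let $G=1+v+\|z\|^2$. Since $G_t\le\beta_2v_{t-1}+C(1+\|z\|^2)$, we always have $\ln(G_t/G_{t-1})\le C_2$. For a sufficiently large fixed $M$, there are two cases.

- If $v_{t-1}\ge M(1+\|z\|^2)$, then $\ln(G_t/G_{t-1})\le-c_1$.
- Otherwise, $\tilde s_t\ge c/(1+\|z\|)$. Once $\|z\|\ge R+C$, the last term of (15) is at most $-c_2$, with $c_2$ independent of $R$.

Put $\Psi=F+\iota\ln G$, where $\iota=c_2/(2C_2)$. Choose $R$ so that $C_1/R\le\min\{\iota c_1/2,c_2/4\}$. Outside a bounded set $\mathcal K$, both cases give $\Psi_t-\Psi_{t-1}\le Y_t-c_3$.

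**Step 3: Exponentiation.** Let $\mathcal V=e^{\lambda\Psi}$. Because $\mathbb E[e^{\lambda Y_t}\mid\mathcal F_{t-1}]\le e^{C\lambda^2}$, a small $\lambda$ gives $\mathbb E[\mathcal V_t\mid\mathcal F_{t-1}]\le q\mathcal V_{t-1}$ outside $\mathcal K$, with $q<1$. From $\mathcal K$, the next state is bounded. Hence $\mathbb E\mathcal V_t\le q\mathbb E\mathcal V_{t-1}+C$, which proves the moment bound. Iterating on the event that $\mathcal K$ is avoided, and using $\mathcal V\ge1$, proves the tail bound. □

### A.3 Proof of Lemma 5

Let $R\ge1$ bound $\|z\|$ on the given set, and require $\delta_0\le1$. As long as earlier states satisfy $\|z\|\le R$, (1) gives $v_j\le V_0$ for a fixed $V_0$. Thus $\tilde s_j$ is bounded below. By (2) and (3),
$$\|z_j\|\le q\|z_{j-1}\|+C\delta$$
for some $q<1$. Choosing $C\delta_0\le(1-q)R$ closes the induction, and iteration gives the first claim. For the last claim, substitute this bound into $v_j\le\beta_2v_{j-1}+\gamma_2g_j^2+\delta$ and enlarge $q$ if necessary. The scales enter only through an upper bound on $r_v$. □

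## B CONE ESTIMATES

### B.1 Proof of Lemma 10

Constants in this proof are independent of $x_0$ and of $\eta\le a_0\sigma$. Let $\Delta_t=\max_{j\le t}|x_j-x_{j-1}|$, with $\Delta_0=0$.

Up to a bounded error, $y_t$ is an average of $x_{t-1},x_{t-2},\dots$ with truncated geometric weights. Their mean lag is at most $\beta/\gamma$, so
$$|y_t-x_{t-1}|\le C+(\beta/\gamma)\Delta_{t-1}.$$
The inequality $v_t\ge\gamma_2g_t^2-r_v/2$ implies $s_t|x_{t-1}|\le C$. Also, $a\beta/\gamma\le\mu^2/(1+\mu)^2\le1/4$. Therefore $|x_t-x_{t-1}|\le C+\Delta_{t-1}/4$. It follows that $\Delta_t\le C$, which proves the first bound.

Likewise, $\widehat v_t$ is at most $r_v/(2\gamma_2)$ plus an average of the $g_{t-k}^2$ with weights at most $\beta_2^k$. Since $|g_{t-k}|\le|x_{t-1}|+C(k+1)$, Minkowski's inequality proves the second bound. □

### B.2 Proof of Lemma 11

Write $x=x_{t-1}$, $y'=y_t$, $s=s_t$, and $\theta=\beta\vartheta_t$. Thus $y'=\theta y_{t-1}+(1-\theta)x+\omega_t$. Direct expansion gives
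$$Q(x-sy',y')=\theta Q_{t-1}-\kappa_0x\omega_t+R,$$
where
$$R=(1-\theta)(1-\kappa_0)x^2-2sxy'+s(s+\kappa_0)y'^2.$$
Put $u=s/a_0\in(0,1]$ and $p=y'/(1+\mu)$. Since $(1-\theta)(1-\kappa_0)\ge1-\mu$,
$$R\ge(1-\mu)\big[(x-up)^2+\mu u(1-u)p^2\big]\ge\frac{\mu(1-\mu)}2u(x-p)^2\ge\frac{c(x-p)^2}{1+|x|}.\tag{16}$$
The second inequality uses $(x-p)^2\le2(x-up)^2+2(1-u)^2p^2$. The third uses Lemma 10. These are pathwise bounds, so $s$ may depend on $\omega_t$.

If $|x|\le2(B+1)/\mu$, the conditional variance of $p$ and (16) give $\mathbb E[R\mid\mathcal F_{t-1}]\ge c\,\mathbb E[\omega_t^2\mid\mathcal F_{t-1}]$. For larger $|x|$, Lemma 10 gives $|x-p|\ge(\mu|x|-B)/2$. Then $R\ge c$, and the same inequality holds because $\omega_t$ is bounded.

The errors $\xi_t^g$ and $\xi_t^m$ are conditionally centered and orthogonal. The parameter write adds $\mathbb E(\delta_t^x)^2/3$ to $\mathbb EQ$. Consequently,
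$$\mathbb EQ_t\ge\beta\vartheta_t\,\mathbb EQ_{t-1}+cD_t,\qquad t\ge2.$$
At $t=1$, we have $\theta=0$ and $\mathbb E(x-p)=\mu x_0/(1+\mu)\ne0$. Hence $\mathbb EQ_1\ge c$. Induction shows that all $\mathbb EQ_t$ are nonnegative. Iterating from $j$ and using the product bound for $\vartheta_t$ proves the lemma. □

### B.3 Proof of Lemma 12

The functions $\psi,Q,W$ are unchanged by $(x,y)\mapsto(-x,-y)$ and vanish at $x=0$. For $x>0$,
$$\psi=[x-\kappa[y]_+]_+,\qquad W=\begin{cases}x^2-2\kappa xy,&y\le0,\\(x-\kappa y)^2,&0\le y\le x/\kappa,\\0,&y\ge x/\kappa.\end{cases}$$

*Part 1.* The displayed formula is convex in $y$. For fixed $y$, both the squared distance $\psi^2$ and $[-xy]_+$ are convex in $x$.

Suppose $\kappa<\kappa_0$, $x>0$, and $Q>0$. If $y<0$, then $W\ge(\kappa/\kappa_0)Q$. If $y\ge0$, then $y<x/\kappa_0$, so $W\ge(1-\kappa/\kappa_0)^2Q$.

*Part 2.* For $x>0$, both $\psi$ and $\sqrt W$ are nonnegative and concave in $y$ on $(-\infty,x/\kappa]$. This interval contains $x$, and both functions vanish outside it. The claim follows.

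*Part 3.* We may assume $x>0$ and $\ell=x-\kappa y>0$. The characteristic polynomial gives
$$\gamma\kappa=\rho_-(1-\rho),\qquad\gamma a=(1-\rho)(1-\rho_-).\tag{17}$$
It follows that
$$y'=\rho_-y+\gamma\ell,\qquad x'-\kappa y'=\rho\ell+(a-s)y'.$$
If $y'\ge0$, then $\psi(x',y')=x'-\kappa y'\ge\rho\ell$. Both claims follow from $\psi(x,y)\le\ell$ and $W(x,y)\le\ell^2$.

If $y'<0$, then $y<0$ and $\psi(x',y')=x'\ge x=\psi(x,y)$. Moreover, $W(x',y')$ increases with $s$, so it remains to check $s=s_*$. Set $k=-(1-\rho)y'/\gamma$. Then
$$(a-s_*)y'=-(1-\rho)k,\qquad\kappa y'=-\rho_-k,\qquad\kappa y=-k-(1-\rho)\ell.$$
Use $W=(x-\kappa y)^2-\kappa^2y^2$ at both points, together with $\rho_-\le\rho$:
$$\begin{aligned}W(x',y')-\rho^2W(x,y)&\ge\big(\rho\ell-(1-\rho)k\big)^2-\rho^2k^2-\rho^2\ell^2+\rho^2\big(k+(1-\rho)\ell\big)^2\\&=(1-\rho)^2(k-\rho\ell)^2\ge0.\end{aligned}$$
□

### B.4 Proof of Lemma 13

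Condition on $\mathcal F_t$ and write $(x,y)=(x_t,y_t)$. Both $[Q]_+$ and $W$ vanish unless $\kappa xy<x^2$. By symmetry, assume $x>0$ and $\kappa y<x$.

With probability $1/8$, the next errors satisfy $\xi^g,\xi^m\le0\le\xi^x$. On this event,
$$\tilde y_{t+1}\le x+\vartheta_{t+1}(y-x)<x/\kappa,$$
so $y_{t+1}\le\rho_-x/\kappa$. By (17), $x_{t+1}-\xi_{t+1}^x\ge\rho_-x$. For positive $x$, $\psi$ is nondecreasing in $x$ and nonincreasing in $y$. Lemma 12 therefore gives
$$x_{t+1}\ge\rho_-x,\qquad\psi_{t+1}\ge\rho\psi_t/2.$$
If $y\ge-4x/\beta$, then $Q_t\le Cx^2$ and $W_t\le C\psi_t^2$, which proves both lower bounds.

If $y<-4x/\beta$, then on the same event $y_{t+1}\le\beta y/2+x\le\beta y/4<0$. Lemma 10 forces $x\le B$ and $s_{t+1}\ge\eta/(\sigma+2B)$. Thus $\psi_{t+1}=x_{t+1}\ge x+c|y|$. Its square is at least a constant times each of $[Q_t]_+$ and $W_t$.

Taking expectations and using $\psi\le|x|$ completes the proof. □
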